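\documentclass[onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}

\newcommand{\ket}[1]{{|{#1}\rangle}}
\newcommand{\bra}[1]{{\langle{#1}|}}
\newcommand{\Ltwo}{{\mathsf{L}^2}}
\newcommand{\Linf}{{\mathsf{L}^\infty}}

\begin{document}

\title{Nested Grids: A Short Proof of the Discretization Bound for Wavefunction Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wavefunction flows turn a trained flow model into an algorithm for preparing quantum states. Their efficiency rests on a theorem of Layden, Sweke, Havl\'{i}\v{c}ek, Chowdhury and Neklyudov, which bounds the error made by replacing continuous space with a grid. We give a short, self-contained proof of that theorem. The main step compares the simulation grid with the finer grids that contain it, and reduces the estimate to the series $\frac12+\frac14+\cdots=1$. No interpolation operator, aliasing sum or lattice sum is needed. The argument also assumes slightly less smoothness, and removes the explicit dependence on the dimension $d$ from the bound. As a result, the explicit factor of $d^{\,6}$ in the number of timesteps becomes $d^{\,2}$.
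\end{abstract}

\maketitle

\section{Introduction}

Many quantum algorithms for statistical problems, such as mean estimation \cite{montanaro}, need coherent access to a probability distribution $p$. A natural way to supply it is to prepare the \emph{qsample} $\sum_x\sqrt{p(x)}\ket{x}$, although this is believed to be hard in general \cite{aharonov}. Layden \emph{et al.}~\cite{layden} showed how to do so for distributions learned by flow models \cite{lipman}. They observed that the square root of a transported density obeys a Schr\"odinger equation, and simulated this equation on a grid.

Their main theorem (Theorem~1 of Ref.~\cite{layden}) says that the simulation is accurate. With $N$ points per axis on a $d$-dimensional torus of side $L$, the error accumulated by time $T$ is at most $Tc_s(Ld/N)^{2s}$, where $s$ and $c_s$ quantify smoothness. The proof, which is the only one we know of, passes through six lemmas and a corollary. Most of the work goes into an error estimate for trigonometric interpolation with explicit constants in every dimension.

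We prove the theorem from a single lemma, which rests on the following observation: a sum of squares over a grid can only grow when the grid is refined, and on a fine enough grid Parseval's identity evaluates it exactly. This gives the stronger bound $Tc_s(L/N)^{2s}$, with the same $c_s$ and under weaker hypotheses. Beyond calculus and linear algebra, we use only Parseval's identity and Fej\'er's theorem.

\section{Background}

\subsection{Wavefunction flows}

Let $\mathbb{T}^d=(\mathbb{R}/L\mathbb{Z})^d$ and $T>0$. Throughout, $(p_t)_{t\in[0,T]}$ is a family of probability densities on $\mathbb{T}^d$ transported by the gradient of a real potential $V_t$, meaning that
\begin{equation}
\partial_t p_t=-\nabla\cdot(p_t\nabla V_t)
\label{eq:continuity}
\end{equation}
at every point. As found in Ref.~\cite{layden}, the wavefunction $\Psi_t=\sqrt{p_t}$ then satisfies
\begin{equation}
\partial_t\Psi_t=\hat K(V_t\Psi_t)-V_t\,\hat K\Psi_t,
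\qquad \hat K=-\tfrac12\nabla^2 .
\label{eq:schrodinger}
\end{equation}
This is the Schr\"odinger equation for the \emph{continuity Hamiltonian} $i[\hat K,V_t]$. We verify it in Appendix~\ref{app:continuity}, including at points where $p_t$ vanishes. Its discretization has been studied numerically in Refs.~\cite{kodama,che}.

\subsection{Fourier collocation}

Fourier collocation stores a function by its grid values, and differentiates it using the discrete Fourier transform. Its classical analysis combines stability with an interpolation estimate, obtained by summing the Fourier modes that coincide on the grid \cite{kreiss,lubich}. Childs \emph{et al.}~\cite{childs} used the method for quantum simulation in real space, and Chakrabarti \emph{et al.}~\cite{chakrabarti} extended the classical analysis to any dimension in that setting. More recently, Ronagh \emph{et al.}~\cite{ronagh} used aliasing sums to compare exact and discrete derivatives of Gevrey functions, and Herman \emph{et al.}~\cite{herman} treated Hamiltonians of kinetic-plus-potential form through a Dyson series.

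Our tools also have precedents. Inserting the exact solution into the discrete equation is the usual consistency and stability argument \cite{lax}, which underlies Ref.~\cite{layden} too. Cutting a Fourier tail into dyadic blocks, and bounding the samples of each block separately, is a standard device in sampling recovery \cite{temlyakov,krieg}. The inequality we use to normalize vectors is well known, and plays the same role in Refs.~\cite{berry,ronagh}. Our contribution is to apply the dyadic device here, with nested grids supplying its constants exactly.

\section{Simulating wavefunction flows on a grid}

\subsection{Discretizing space}

We use the discretization of Ref.~\cite{layden} unchanged. Let $N$ be a power of $2$, let $h=L/N$, and label the standard basis $\ket{x}$ of $\mathbb{C}^{N^d}$ by the points of the grid $\mathbb{X}_N^d$, where $\mathbb{X}_N=\frac LN\{0,\dots,N-1\}$. The discrete Hamiltonian is
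\begin{equation}
H_t^c=i[K,D_{V_t}],
\qquad
D_{V_t}=\sum_{x\in\mathbb{X}_N^d}V_t(x)\ket{x}\!\bra{x},
\qquad
K=\tfrac12\big(SFD_KF^\dag S^\dag\big)^{\oplus d}.
\end{equation}
Here $\oplus d$ denotes the sum of $d$ copies of a matrix, one acting on each coordinate, and for $0\le j,\ell<N$,
\begin{equation}
F_{j\ell}=\frac{e^{2\pi ij\ell/N}}{\sqrt N},
\qquad
S_{j\ell}=(-1)^j\delta_{j\ell},
\qquad
(D_K)_{j\ell}=\Big(\frac{2\pi}{L}\Big)^2\Big(\ell-\frac N2\Big)^2\delta_{j\ell}.
\label{eq:matrices}
\end{equation}
The target state $\ket{\psi_t}$ is obtained by normalizing $\sum_{x\in\mathbb{X}_N^d}\Psi_t(x)\ket{x}$. The simulated state $\ket{\phi_t}$ solves $i\frac{d}{dt}\ket{\phi_t}=H_t^c\ket{\phi_t}$ from an arbitrary initial state $\ket{\phi_0}$.

\textbf{Definitions.} We write $\|\cdot\|$ for the Euclidean norm of a vector or the spectral norm of a matrix. The norms $\|\cdot\|_\Ltwo$ and $\|\cdot\|_\Linf$ refer to Lebesgue measure on $\mathbb{T}^d$, so that $\|\Psi_t\|_\Ltwo=1$. The $m$th power of the Laplacian is $\nabla^{2m}$, and $\mathsf{C}^m$ consists of the $m$ times continuously differentiable functions on $\mathbb{T}^d$.

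\begin{theorem}[Spatial error bound]
\label{thm:space}
Fix an integer $s\ge(d+2)/4$. Suppose that $\Psi_t,V_t\in\mathsf{C}^{2(s+1)}$ at each time, and that $V_t(x)$, $\nabla^2\Psi_t(x)$ and $\nabla^2(V_t\Psi_t)(x)$ depend continuously on $t$ at each point $x$. Set
\begin{equation}
c_s=3\sup_{t\in[0,T]}\Big[\big(\|V_t\|_\Linf+1\big)\big\|\nabla^{2(s+1)}\Psi_t\big\|_\Ltwo+\big\|\nabla^{2(s+1)}(V_t\Psi_t)\big\|_\Ltwo\Big]+1 .
\end{equation}
If $c_sh^{2s}\le1$, then
\begin{equation}
\big\|\ket{\psi_T}-\ket{\phi_T}\big\|\le\big\|\ket{\psi_0}-\ket{\phi_0}\big\|+Tc_sh^{2s}.
\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:space}.
\end{proof}

\begin{corollary}[Theorem 1 of Ref.~\cite{layden}]
Assume the same regularity, for an integer $s\ge(d+7)/4$, and put $\delta=\|\ket{\psi_0}-\ket{\phi_0}\|+Tc_s(Ld/N)^{2s}$. Then $\delta\le T$ implies $\|\ket{\psi_T}-\ket{\phi_T}\|\le\delta$.
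\end{corollary}
\begin{proof}
Since $h\le Ld/N$, we have $c_sh^{2s}\le\delta/T\le1$, and the right side of Eq.~\eqref{eq:main} is at most $\delta$.
\end{proof}

To see where the saving comes from, note that all the error is caused by frequencies too high for the grid. Ref.~\cite{layden} groups these by the low frequency they imitate. That calls for an aliasing formula, a weighted Cauchy--Schwarz inequality, and a bound on a shifted lattice sum by integrals and Gamma functions. The outcome is then converted into a bound on the commutator of $\nabla^2$ with an interpolation projector.

We group the high frequencies instead by how many times the grid must be doubled to resolve them. Each doubling costs a factor of $2^{d/2}$, while smoothness gains a factor of $2^{-2s}$. The product is at most $1/2$, so the groups sum geometrically. This is the only place where $d$ enters. We also normalize just once, at the final time, which avoids the separate differential inequality for the normalization factor in Ref.~\cite{layden}.

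\subsection{Discretizing time}

This subsection records what Theorem~\ref{thm:space} means for the cost of the algorithm, and plays no part in its proof. Assume $N\ge2$, since otherwise there is nothing to simulate, and let $\kappa=\|K\|=\pi^2d/(2h^2)$. Following Refs.~\cite{layden,wiebe}, a step from $t_0$ to $t_0+\Delta t$ is implemented by $W=G(1)\,G(-1)$, where
\begin{equation}
G(\tau)=e^{\tau B}e^{\tau A}e^{-\tau B}e^{-\tau A},
\qquad
A=i\sqrt{\frac{\Delta t}{2\kappa}}\,K,
\qquad
B=i\sqrt{\frac{\kappa\Delta t}{2}}\,D_{V_{t_0}} .
\end{equation}
Suppose that $V_t(x)$ is continuously differentiable in $t$, with $|V_t|\le V_{\max}$ and $|\partial_tV_t|\le\dot V_{\max}$. By Theorem~2 of Ref.~\cite{layden}, whose proof we recall in Appendix~\ref{app:time}, $W$ differs in norm from the exact step under $H_t^c$ by at most
\begin{equation}
\big[3\kappa^2(1+V_{\max})^4+\kappa\dot V_{\max}\big]\Delta t^2 .
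\label{eq:step}
\end{equation}

Now take $\ket{\phi_0}=\ket{\psi_0}$ and a tolerance $0<\epsilon\le2T$. Choose $N$ to be the least power of $2$ with $N\ge L(2Tc_s/\epsilon)^{1/(2s)}$. The spatial error is then at most $\epsilon/2$, and $\kappa\le2\pi^2d\,(2Tc_s/\epsilon)^{1/s}$. Summing Eq.~\eqref{eq:step} over $r$ equal steps, we reach total error $\epsilon$ with
\begin{equation}
r=\Big\lceil\big[3\kappa^2(1+V_{\max})^4+\kappa\dot V_{\max}\big]\frac{2T^2}{\epsilon}\Big\rceil
=O\Big(1+\frac{d^{\,2}\,T^{2+2/s}}{\epsilon^{1+2/s}}\Big).
\end{equation}
The corresponding count in Ref.~\cite{layden} has $d^{\,6}$ in place of $d^{\,2}$. Both counts suppress $c_s^{1/s}$, $V_{\max}$ and $\dot V_{\max}$, which may themselves grow with $d$.

\section{Conclusion}

The spatial error of a wavefunction flow can be bounded using only the nesting of grids, Parseval's identity and unitarity. Besides being shorter, this argument shows that the existing algorithm meets its guarantee on a grid about $d$ times coarser along each axis. The remaining factor of $d^{\,2}$ comes from $\|K\|$, which reflects the highest frequencies on the grid, even though a smooth state barely occupies them. For more conventional Hamiltonians, this fact is known to improve product formula bounds \cite{an}.

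\begin{question}[Timesteps for Smooth Flows]
For sufficiently smooth $\Psi_t$ and $V_t$, can the product formula be tuned so that its error on $\ket{\psi_t}$ is $O(\Delta t^2)$ uniformly in $N$?
\end{question}

\appendix
\section*{Appendix}

\section{Evolution of the wavefunction}
\label{app:continuity}

We check Eq.~\eqref{eq:schrodinger} under the hypotheses of Theorem~\ref{thm:space}. Its right side, which we call $w_t$, is continuous in $t$ at each $x$ by assumption. The product rule gives $w_t=-\nabla V_t\cdot\nabla\Psi_t-\frac12\Psi_t\nabla^2V_t$, so Eq.~\eqref{eq:continuity} reads $\partial_tp_t=2\Psi_tw_t$. Hence, at each $x$ and for $\eta>0$,
\begin{equation}
\sqrt{p_t+\eta}-\sqrt{p_0+\eta}=\int_0^t\frac{\Psi_\tau}{\sqrt{\Psi_\tau^2+\eta}}\;w_\tau\,d\tau .
\end{equation}
A zero of $\Psi_\tau\ge0$ is a spatial minimum, so $\nabla\Psi_\tau$ and $w_\tau$ vanish there. The integrand therefore tends to $w_\tau$ for every $\tau$ as $\eta\to0$, and it is dominated by $|w_\tau|$. Thus $\Psi_t-\Psi_0=\int_0^tw_\tau\,d\tau$, which gives Eq.~\eqref{eq:schrodinger}.

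\section{Proof details---discretizing space}
\label{app:space}

The plane waves $e_k(x)=L^{-d/2}e^{ik\cdot x}$, with $k\in\frac{2\pi}{L}\mathbb{Z}^d$, are orthonormal in $\Ltwo$ and satisfy $\nabla^2e_k=-\|k\|^2e_k$. For a grid with $M$ points per axis, define the sampling map and the set of resolved frequencies by
\begin{equation}
R_Mf=\Big(\frac LM\Big)^{d/2}\sum_{x\in\mathbb{X}_M^d}f(x)\ket{x},
\qquad
Q_M=\frac{2\pi}{L}\Big(\mathbb{Z}\cap\big[-\tfrac M2,\tfrac M2\big)\Big)^d,
\end{equation}
and abbreviate $R=R_N$. The vectors $R_Me_k$ with $k\in Q_M$ form the discrete Fourier basis, which is orthonormal. Therefore
\begin{equation}
\|R_Mf\|=\|f\|_\Ltwo\quad\text{if all frequencies of $f$ lie in $Q_M$.}
\label{eq:parseval}
\end{equation}

Let $\bar k\in Q_N$ be the result of reducing each coordinate of $k$ modulo $2\pi/h$. Then $Re_k=Re_{\bar k}$ and $\|\bar k\|\le\|k\|$, with $\bar k=k$ on $Q_N$. By Eq.~\eqref{eq:matrices}, column $\ell$ of the unitary $SF$ is the sampled one-dimensional plane wave of frequency $\frac{2\pi}{L}(\ell-\frac N2)$, and $(D_K)_{\ell\ell}$ is the square of that frequency. So for every $k$,\footnote{This uses that $N$ is even. If $N=1$, then $K$ is a scalar, and we replace it by $0$. This leaves $H_t^c$ unchanged and makes Eq.~\eqref{eq:eigen} true.}
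\begin{equation}
K\,Re_k=\tfrac12\|\bar k\|^2\,Re_k .
\label{eq:eigen}
\end{equation}

\subsection{Sampling a smooth function}

\begin{lemma}
\label{lem:sampling}
Let $E=R\hat K-KR$, and let $f\in\mathsf{C}^{2(s+1)}$ for an integer $s\ge(d+2)/4$. Then, with $a=\|\nabla^{2(s+1)}f\|_\Ltwo$,
\begin{equation}
\|Ef\|\le\tfrac12h^{2s}a
\qquad\text{and}\qquad
\|Rf\|\ge\|f\|_\Ltwo-2h^{2(s+1)}a .
\end{equation}
\end{lemma}

\begin{proof}
By Fej\'er's theorem, the Fej\'er means of a continuous function on $\mathbb{T}^d$ converge to it uniformly. They commute with differentiation, so trigonometric polynomials are dense in $\mathsf{C}^{2(s+1)}$. Both inequalities pass to limits in this space, so we may assume that $f=\sum_k\widehat f(k)e_k$ is a finite sum.

We claim that every trigonometric polynomial $g$ with no frequencies in $Q_N$ satisfies
\begin{equation}
\|Rg\|\le h^{2s}\|\nabla^{2s}g\|_\Ltwo .
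\label{eq:tail}
\end{equation}
Write $g=\sum_{j\ge1}g_j$, where $g_j$ collects the frequencies in $Q_{2^jN}\setminus Q_{2^{j-1}N}$. Then
\begin{equation}
\|Rg_j\|
\;\le\;2^{jd/2}\,\|R_{2^jN}\,g_j\|
\;=\;2^{jd/2}\,\|g_j\|_\Ltwo
\;\le\;2^{jd/2}\Big(\frac{h}{2^j}\Big)^{2s}\|\nabla^{2s}g\|_\Ltwo .
\end{equation}
The first step holds because $\mathbb{X}_N^d\subset\mathbb{X}_{2^jN}^d$, and the second is Eq.~\eqref{eq:parseval}. The third is Parseval's identity, since the frequencies of $g_j$ have $\|k\|\ge2^{j-1}\pi/h\ge2^j/h$. As $2s-d/2\ge1$, the right side is at most $2^{-j}h^{2s}\|\nabla^{2s}g\|_\Ltwo$. Summing over $j$ proves Eq.~\eqref{eq:tail}.

For the first inequality, Eq.~\eqref{eq:eigen} gives $Ef=\frac12Rg$, where $g=\sum_k(\|k\|^2-\|\bar k\|^2)\widehat f(k)e_k$. The coefficients of $g$ vanish on $Q_N$, and are at most $\|k\|^2|\widehat f(k)|$ in modulus. So $\|\nabla^{2s}g\|_\Ltwo\le a$, and Eq.~\eqref{eq:tail} gives the result.

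For the second, take instead $g=\sum_{k\notin Q_N}\widehat f(k)e_k$. Its frequencies have $\|k\|\ge1/h$, so $\|g\|_\Ltwo\le h^{2(s+1)}a$. Also $\|Rg\|\le h^{2(s+1)}a$, by Eq.~\eqref{eq:tail} with $s+1$ in place of $s$. Applying Eq.~\eqref{eq:parseval} to $f-g$, we conclude that
\[
\|Rf\|\ge\|f-g\|_\Ltwo-\|Rg\|\ge\|f\|_\Ltwo-2h^{2(s+1)}a . \qedhere
\]
\end{proof}

\subsection{Comparing the two evolutions}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Let $u_t=R\Psi_t$. Since $c_s\ge1$ and $c_sh^{2s}\le1$, we have $h\le1$. Lemma~\ref{lem:sampling} therefore gives
\begin{equation}
\|u_t\|\ge1-\tfrac23c_sh^{2(s+1)}\ge\tfrac13 .
\label{eq:norm}
\end{equation}
In particular, $\ket{\psi_t}=u_t/\|u_t\|$ is well defined.

Apply $R$ to Eq.~\eqref{eq:schrodinger}, using $R\hat K=KR+E$ and $R(V_tf)=D_{V_t}Rf$. This yields
\begin{equation}
\frac{d}{dt}u_t=-iH_t^cu_t+b_t,
\qquad
b_t=E(V_t\Psi_t)-D_{V_t}E\Psi_t .
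\end{equation}
By Lemma~\ref{lem:sampling} and the definition of $c_s$, we have $\|b_t\|\le c_sh^{2s}/6$. The matrix $H_t^c$ is Hermitian and continuous in $t$, so it generates unitaries $U_t$ with $i\frac{d}{dt}U_t=H_t^cU_t$ and $U_0=I$. Then $\frac{d}{dt}(U_t^\dag u_t)=U_t^\dag b_t$, and the mean value inequality gives
\begin{equation}
\|u_T-U_Tu_0\|\le\tfrac16Tc_sh^{2s}.
\label{eq:drift}
\end{equation}

Finally, any nonzero vectors $u$ and $v$ satisfy
\begin{equation}
\Big\|\frac{u}{\|u\|}-\frac{v}{\|v\|}\Big\|
\le\frac{\|u-v\|}{\|u\|}+\frac{\big|\|v\|-\|u\|\big|}{\|u\|}
\le\frac{2\|u-v\|}{\|u\|}.
\end{equation}
Taking $u=u_T$ and $v=U_Tu_0$, and using Eqs.~\eqref{eq:norm} and \eqref{eq:drift}, we get $\|\ket{\psi_T}-U_T\ket{\psi_0}\|\le Tc_sh^{2s}$. Since $\|U_T\ket{\psi_0}-\ket{\phi_T}\|=\|\ket{\psi_0}-\ket{\phi_0}\|$, the triangle inequality gives Eq.~\eqref{eq:main}.
\end{proof}

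\section{Proof details---discretizing time}
\label{app:time}

So that the count of timesteps is also self-contained, we condense the argument of Ref.~\cite{layden} for Eq.~\eqref{eq:step}. Since $\|H_t^c-H_{t_0}^c\|\le2\kappa\dot V_{\max}(t-t_0)$, freezing the Hamiltonian at $t_0$ changes the step by at most $\kappa\dot V_{\max}\Delta t^2$. The frozen step is $e^X$, where $X=-iH_{t_0}^c\Delta t=2[B,A]$.

Let $\sigma=\|A\|+\|B\|\le\sqrt{\kappa\Delta t/2}\,(1+V_{\max})$. We have $G(\tau)=I+\tau^2[B,A]+O(\tau^3)$, and the cubic terms cancel in $G(\tau)G(-\tau)=I+\tau^2X+O(\tau^4)$. By the Leibniz rule, the fourth derivative of this product of eight unitaries has norm at most $(4\sigma)^4$. Moreover, $X$ is anti-Hermitian with $\|X\|\le4\|A\|\|B\|\le\sigma^2$. Comparing both $W$ and $e^X$ with $I+X$ by Taylor's theorem gives
\begin{equation}
\|W-e^X\|\le\frac{(4\sigma)^4}{4!}+\frac{\sigma^4}{2}\le12\sigma^4\le3\kappa^2(1+V_{\max})^4\Delta t^2 .
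\end{equation}
Adding the two errors proves Eq.~\eqref{eq:step}.

\end{document}
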